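\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\LD}{\|\mathsf{L}_{\le\D}\|}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\ot}{\alpha_\star}
\allowdisplaybreaks

\begin{document}

\title{How Large a Structure Can Hide in a Sparse Random Graph?}
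\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \emph{arbitrary} known graph $\Gamma$ on $\lfloor\alpha n\rfloor$ vertices is planted as an induced subgraph of the Erd\H{o}s--R\'enyi graph $\calG(n,d/n)$. We ask how hard detection can be made by the choice of $\Gamma$. Let $R$ be the generating function of unlabeled rooted trees, and let $\ot\approx0.338$ be its radius of convergence (Otter's constant). For $\alpha>\ot$ and every large constant $d$, we give a polynomial-time test that detects every $\Gamma$. For $\alpha<\ot$ and large constant $d$, we show that every $\Gamma$ can be detected in time $\exp(n^{\delta_+})$, while for some $\Gamma$ the low-degree likelihood ratio stays bounded up to degree $n^{\delta_-}$. The exponents agree to first order: both are asymptotic to $\log(1/R(\alpha))/\log d$ as $d\to\infty$. Finally, we show that for polynomials of slowly growing degree, carefully chosen structures hide better than random ones. When $d\to\infty$ with $d=n^{o(1)}$, such polynomials fail on suitable structures whenever $\alpha<\sqrt{\ot}\approx0.582$, and above this value the low-degree likelihood ratio diverges for every structure.
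\end{abstract}

\section{Introduction}

Many inference problems on large networks have two thresholds. At the first, the data begin to determine the answer. At the second, an efficient algorithm begins to find it. Most of what is known about the distance between them comes from a few planted objects, above all cliques and dense communities. These objects are conspicuous, since they raise degrees and create large eigenvalues. They say little about a structure that was selected in order to go unnoticed.

Huleihel \cite{Hul} introduced a model in which such structures can be studied: any graph $\Gamma$ on $k$ vertices may be planted in $\calG(n,q)$ as an induced subgraph. For nearly constant $q$ he gave a low-degree lower bound at $k=n^{1/2-\epsilon}$, and he left open how the computational barrier depends on $\Gamma$ for other scalings of $q$. In this paper we find how far such a lower bound can be pushed in graphs of large constant average degree, when the structure is ours to choose. It extends to structures of linear size and to polynomials of polynomial degree. We then match it by one algorithm that works for all structures.

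\subsection{Problem Setup}

Fix $\alpha\in(0,1)$, and put $k=\lfloor\alpha n\rfloor$ and $q=d/n$. Let $\Gamma$ be a graph with vertex set $[k]$. A sample $\G$ of the \emph{subgraph ensemble} $\calG(n,q,k,\Gamma)$ is generated as follows. Draw a uniformly random injection $\pi:[k]\to[n]$. For $x,y\in[k]$, join $\pi(x)$ to $\pi(y)$ if and only if $xy$ is an edge of $\Gamma$. Join every other pair of vertices independently with probability $q$. We consider the testing problem
\begin{align}
\calH_0:\G\sim\calG(n,q)\qquad\mathsf{vs.}\qquad\calH_1:\G\sim\calG(n,q,k,\Gamma).\label{eq:test}
\end{align}
A test $\phi$ receives $\G$ and $\Gamma$, but not $\pi$. Its risk is $\gamma_n(\phi,\Gamma)=\pr_{\calH_0}(\phi=1)+\pr_{\calH_1}(\phi=0)$.

\begin{definition}[Universal detection]
A sequence of tests $\phi_n$ is \emph{universal} if $\max_\Gamma\gamma_n(\phi_n,\Gamma)\to0$ as $n\to\infty$, where the maximum is over all graphs on $[k]$.
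\end{definition}

Our answers involve the series $R(z)=\sum_Tz^{v(T)}$, summed over unlabeled rooted trees. It satisfies
\begin{align}
R(z)=z\prod_T\bigl(1-z^{v(T)}\bigr)^{-1}.\label{eq:otter}
\end{align}
Its radius of convergence is $\ot\approx0.338$, and $R(\ot)=1$ \cite{Otter}. Thus $R(\alpha)<1$ for $\alpha<\ot$, and $R(\alpha)=\infty$ for $\alpha>\ot$.

\subsection{Connection to the Literature and Motivation}

\textbf{Hiding large structures.} The efficient tests of \cite{Hul} require the edge density of $\Gamma$ to differ from $q$, which leaves room for structures much larger than $\sqrt n$ to hide. Abram et al.\ \cite{ABIKN} conjectured that, for $q=1/2$, a random structure on $n^{1-\epsilon}$ vertices does so. They based cryptographic protocols on this conjecture, whose efficiency improves as $k$ approaches $n$. Bogdanov, Jones, Rosen and Zadik \cite{BJRZ} proved the corresponding lower bound for polynomials of degree $o((\log n/\log\log n)^2)$. In the model where $\Gamma$ is added to the graph and no edges are erased, arbitrary structures are treated in \cite{YZZ,EH,ChenLi}, and trees in \cite{MST}. In that model, at constant degree, the edge count already exposes any structure with $\omega(\sqrt n)$ edges.

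\vspace{0.1cm}
\noindent\textbf{Random vs.\ arbitrary structures.} If $\Gamma\sim\calG(k,q)$, then \eqref{eq:test} is a test for correlation between two random graphs, where Otter's constant is a familiar threshold. Mao, Wu, Xu and Yu \cite{MWXY} reach it by counting trees. Ganassali, Massouli\'e and Semerjian \cite{GMS} identify it as the threshold for testing correlation of Galton--Watson trees of large degree. Closest to our algorithmic result is the work of Maier and Massouli\'e \cite{MM}, who partially align a sparse random graph with a random subgraph of it above this threshold. Below the threshold, low-degree lower bounds for correlated pairs were proved by Ding, Du and Li \cite{DDL} for degree $e^{o(\sqrt{\log n})}$, and by Chen, Ding, Gong and Li \cite{CDGL} for degree $n^{o(1)}$. Both proofs condition on a good event.

All of these results use the randomness of both graphs. In our problem one graph is chosen by an adversary, and the difference matters. We will see that, at large degree, the adversary can make all small signed tree counts of $\Gamma$ negligible at once, which removes the signal that tree counting looks for.

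\vspace{0.1cm}
\noindent\textbf{Related techniques.} We borrow several ideas. Lemma~\ref{lem:color} is a finite-alphabet version of the Gaussian approximation and Hermite diagonalization in \cite{GMS,MM}. Guessing a set of seed vertices to obtain a subexponential algorithm appears in Mossel and Xu \cite{MX}. The use of a potential function to isolate dense subgraphs follows \cite{DDL,CDGL}. Graphs whose small subgraph counts are closer to their expectations than those of a random graph go back to the proportional graphs of Janson and Kratochv\'il \cite{JK}.

\subsection{Main Contributions}

\begin{itemize}[leftmargin=*]
\item\textbf{\underline{Universal detection.}} We begin with the obstruction to any improvement of the lower bounds.
\begin{question}
Is there a size beyond which every structure can be detected efficiently?
\end{question}
For $\alpha>\ot$ and large constant $d$ we give a universal polynomial-time test. For smaller $\alpha$ the same algorithm is universal and runs in subexponential time.

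\item\textbf{\underline{Statistical-computational gaps.}} We then ask whether this running time reflects a real barrier.
\begin{question}
Below that size, how hard is the hardest structure?
\end{question}
For $\alpha<\ot$ we prove a low-degree lower bound at polynomial degree. It holds for fixed structures and requires no conditioning. As $d\to\infty$, its exponent matches that of our algorithm.

\item\textbf{\underline{Structures that are harder than random.}} The lower bound just described uses random structures.
\begin{question}
Can a designer ever do better than a random choice?
\end{question}
Against polynomials of slowly growing degree, and for $d\to\infty$ with $d=n^{o(1)}$, the answer is yes. The threshold moves from $\ot$ to exactly $\sqrt{\ot}$.
\end{itemize}

\subsection{Notation and Paper Organization}

For a graph $H$, we write $v(H)$, $e(H)$ and $\aut(H)$ for its numbers of vertices, edges and automorphisms. Its \emph{excess} is $\ex(H)=e(H)-v(H)$. An \emph{embedding} is an injective homomorphism, and $\inj(H,G)$ counts the embeddings of $H$ in $G$. The ball $B_G(a,r)$ is the subgraph induced on the vertices within distance $r$ of $a$, rooted at $a$. We write $(n)_v=n(n-1)\cdots(n-v+1)$. Asymptotic notation refers to $n\to\infty$ unless we say otherwise, and ``w.h.p.'' means with probability $1-o(1)$.

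Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conc} lists open problems.

\section{Main Results}\label{sec:main}

\subsection{Universal Detection Algorithms}

\begin{theorem}[Universal test]\label{thm:alg}
Fix $\alpha\in(0,1)$ and $0<\rho<R(\alpha)$. There is $d_0=d_0(\alpha,\rho)$ such that, for every fixed $d\ge d_0$, problem \eqref{eq:test} has a universal test with running time
\[
\exp\Bigl(O\bigl(\lceil\rho^{-\log_dn}\rceil\log n\bigr)\Bigr).
\]
The implied constant depends on $\alpha$, $\rho$ and $d$. In particular, if $\alpha>\ot$, we may take $\rho=1$, and the test runs in polynomial time.
\end{theorem}

The test is outlined in Algorithm~\ref{alg}, and its ingredients are defined in Subsection~\ref{sec:alg}. It first checks that $\G$ has a few properties of a random graph. A structure that survives these checks must look like a random graph at bounded distances. We can then color the vertices of $\Gamma$ and of $\G$ according to their neighborhoods, so that the colors of $x$ and $\pi(x)$ are correlated. The evidence for $\calH_1$ is a system of walks of logarithmic length in $\Gamma$ that reappears in $\G$ with well-matched colors. At this length $\Gamma$ need not resemble a random graph, so we find the walks by a counting argument that uses only degrees and girth.

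\begin{algorithm}[t]
\caption{\texttt{Universal Detection Algorithm}}\label{alg}
\footnotesize
\begin{algorithmic}[1]
\REQUIRE A structure $\Gamma$ and a graph $\G$.
\STATE If $\G$ violates one of the conditions (S1)--(S3), decide $\calH_1$ and stop.
\STATE Color the vertices of $\Gamma$ and of $\G$, and list the candidate walks of $\Gamma$.
\STATE For $s\in\{1,m\}$ and all $X,X'\subseteq[k]$ of size $s$ with a candidate walk from $X$ to $X'$, compute the score $\overline Y(X,X')$ of \eqref{eq:score}.
\STATE Decide $\calH_1$ if some score is at least $n^{3s}$, and $\calH_0$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Statistical-Computational Gaps}

\noindent\textbf{The low-degree norm.} Let $\mathsf L_{\le\D}$ be the orthogonal projection, in $L^2(\pr_{\calH_0})$, of the likelihood ratio of \eqref{eq:test} onto the polynomials of degree at most $\D$ in the edge indicators of $\G$. Its norm $\LD$ is the maximum of $\bE_{\calH_1}f/(\bE_{\calH_0}f^2)^{1/2}$ over such polynomials $f$, which may depend on $\Gamma$ in any way. If $\LD=O(1)$, then none of them separates the two means by a growing number of standard deviations. This is commonly taken as evidence that detection with vanishing risk needs time exponential in $\D$, up to logarithmic factors in the exponent \cite{Hopkins,KWB}. That inference is a heuristic, and its general forms have counterexamples \cite{BHJK,Mao}. Our theorems concern the norm itself.

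\vspace{0.2cm}
\noindent\textbf{A lower bound at linear size.}

\begin{theorem}[Low-degree lower bound]\label{thm:low}
Fix $\alpha<\ot$ and $R(\alpha)<\rho<1$. There is a constant $A=A(\alpha)>1$ such that, if $1\le d\le n^{o(1)}$ and $\D\le\rho^{-\log n/\log(Ad)}$, then
\[
\bE_{\Gamma\sim\calG(k,q)}\LD=O(1).
\]
In particular, $\LD=O(1)$ for some deterministic sequence of structures.
\end{theorem}

Taking $\rho$ slightly below $R(\alpha)$ in Theorem~\ref{thm:alg}, and slightly above it in Theorem~\ref{thm:low}, gives the following.

\begin{corollary}[The hardest structure]
Fix $\alpha<\ot$ and $\epsilon>0$, and put $\delta=\log(1/R(\alpha))/\log d$. For every sufficiently large constant $d$, there is a universal test with running time $\exp(n^{(1+\epsilon)\delta})$, and there are structures with $\LD=O(1)$ for $\D\le n^{(1-\epsilon)\delta}$.
\end{corollary}

\subsection{Structures That Are Harder Than Random}

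\begin{theorem}[Slowly growing degree]\label{thm:design}
Suppose that $d\to\infty$ and $d=n^{o(1)}$.
\begin{enumerate}[(a)]
\item If $\alpha<\sqrt{\ot}$, there is $\Phi(\alpha)<\infty$ such that $\limsup_n\min_\Gamma\LD^2\le\Phi(\alpha)$ for every fixed $\D$. Hence $\LD=O(1)$ for some sequence of structures and some $\D\to\infty$.
\item If $\alpha>\sqrt{\ot}$ and $\D\to\infty$, then $\min_\Gamma\LD\to\infty$.
\item If $\alpha>\ot$, $\D\to\infty$ and $\Gamma\sim\calG(k,q)$, then $\LD\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The square root has a simple origin. Planting changes both the mean and the variance of a signed tree count of $\G$. A designer can cancel the change in the mean. The loss of variance remains, because $\Gamma$ is deterministic, but its size is the square of the typical change in the mean.

\subsection{Further Discussion}

Since $d$ may grow arbitrarily slowly in Theorem~\ref{thm:design}, part (a) has a consequence at constant degree. For each $\D$, every large enough constant $d$ admits structures with $\limsup_n\LD^2\le\Phi(\alpha)+1$. For $\ot<\alpha<\sqrt{\ot}$, Theorem~\ref{thm:alg} detects these structures nonetheless.

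We also note that Theorem~\ref{thm:low} bounds the first moment of the norm. The second moment diverges as soon as $\D\to\infty$, because of dense subgraphs that $\Gamma$ is unlikely to contain. Working with the first moment is what lets us avoid conditioning.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

\noindent\textbf{Correlated colorings.} Let $\tau'$ be a Galton--Watson tree with $\mathsf{Poisson}(d)$ offspring. Mark its root, and mark every other vertex independently with probability $\alpha$. Let $\tau$ be the component of the root among the marked vertices.

Let $P$ be a finite matrix with positive entries summing to one, with row sums $Q_i$ and column sums $Q'_j$. Call $P$ \emph{$h$-attainable} if for each $d$ there are functions $c,c'$ of rooted trees, depending only on the first $h$ generations, such that the law of $(c(\tau),c'(\tau'))$ tends to $P$ as $d\to\infty$. Let $\sigma_1(P)\ge\sigma_2(P)\ge\cdots$ be the singular values of the matrix $\widetilde P_{ij}=P_{ij}/(Q_iQ'_j)^{1/2}$, all of which are at most one. Put
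\[
\chi(P)=\sum_{i,j}\frac{P_{ij}^2}{Q_iQ'_j}=\sum_u\sigma_u(P)^2 .
\]

\begin{lemma}\label{lem:color}
If $\rho<R(\alpha)$, then $\alpha\chi(P)>\rho$ for some $h$ and some $h$-attainable $P$.
\end{lemma}

\begin{proof}
List the rooted trees of depth at most $h$ as $T_1,T_2,\dots$ in order of size. We claim that for every $\epsilon>0$ and every finite initial segment of the list, some $h$-attainable $P$ has $\sigma_u(P)\ge\alpha^{e(T_u)/2}-\epsilon$ on that segment. This suffices, since $\sum_T\alpha^{e(T)}=R(\alpha)/\alpha$. For $h=0$ use one color.

Let $P$ be $h$-attainable. Count the children of the root of $\tau$ whose subtree has $c$-color $i$, and let $U_i$ be this count, centered and scaled to have variance one. Define $U'_j$ in the same way from $\tau'$ and $c'$. The numbers of marked children of each color pair, and of unmarked children of each color, are independent Poisson variables. So, as $d\to\infty$, the vector $(U,U')$ tends to a Gaussian vector in which each half is standard and the cross-covariance is $\sqrt\alpha\,\widetilde P$. This limit has a positive density, because $\alpha<1$.

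After rotating each half, the limit splits into independent pairs with correlations $\sqrt\alpha\,\sigma_u(P)$, together with unpaired independent coordinates. By the Hermite expansion, the conditional expectation operator between the halves is Hilbert--Schmidt, with singular values
\begin{align}
\prod_u\bigl(\sqrt\alpha\,\sigma_u(P)\bigr)^{n_u},\qquad n_1,n_2,\ldots\ge0.\label{eq:sv}
\end{align}
Partition each of the two Euclidean spaces into finitely many boxes, some unbounded, and let the new colors be the boxes containing $U$ and $U'$. This gives an $(h+1)$-attainable matrix. Along nested partitions that generate the Borel sets, the compressed operators converge in Hilbert--Schmidt norm, so the singular values of these matrices converge to \eqref{eq:sv}. Finally, a rooted tree $T$ of depth at most $h+1$ is specified by the number $n_u$ of branches of each type $T_u$, and $e(T)=\sum_un_u(e(T_u)+1)$. The claim for $h+1$ follows from the claim for $h$.
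\end{proof}

\noindent\textbf{Screening.} Put $g=\lfloor\frac12\log_dn\rfloor$. For $X,X'\subseteq[n]$, let $e(X,X')$ count the adjacent pairs in $X\times X'$, and call $|e(X,X')-q|X||X'||$ the \emph{discrepancy} of $(X,X')$. Alon and Naor \cite{AN} give a deterministic polynomial-time algorithm that approximates the cut norm of a matrix. It finds a pair whose discrepancy is within an absolute constant factor of the maximum. We say that $\G$ is \emph{screened} if:
\begin{enumerate}[label=(S\arabic*)]
\item its maximum degree is at most $\log n$, and $|\inj(T,\G)/n-d^{e(T)}|\le n^{-1/3}$ for every tree $T$ with at most $\log\log n$ vertices;
\item at most $n^{2/3}$ vertices lie on cycles of length at most $g$;
\item the pair found by the Alon--Naor algorithm has discrepancy at most $6\sqrt d\,n$.
\end{enumerate}
These conditions can be checked in polynomial time. For an absolute constant $C_0$, a screened graph satisfies
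\begin{align}
\bigl|e(X,X')-q|X||X'|\bigr|\le C_0\sqrt d\,n\qquad\text{for all }X,X'\subseteq[n].\label{eq:disc}
\end{align}

Under $\calH_0$, the graph is screened w.h.p. The degree bound is standard. Each of the $n^{o(1)}$ counts in (S1) has mean within $n^{o(1)}$ of $nd^{e(T)}$. Its variance is at most $n^{1+o(1)}$, because two trees that share an edge have a connected union, so Chebyshev's inequality applies. The expected number of vertices in (S2) is at most $\sum_{j\le g}d^j=O(\sqrt n)$. Condition (S3) follows from Bernstein's inequality and a union bound over $4^n$ pairs.

The next lemma shows what screening forces on the structure.

\begin{lemma}\label{lem:local}
Fix $d$. Consider a sequence of structures along which $\pr_{\calH_1}(\G\text{ is screened})$ is bounded away from zero. Then, under $\calH_1$ and for each fixed $r$, the empirical law of $(B_\Gamma(x,r),B_\G(\pi(x),r))$ over $x\in[k]$ converges in probability to the law of $(\tau,\tau')$ cut at depth $r$. Likewise, the empirical law of $B_\G(a,r)$ over $a\in[n]$ converges in probability to that of $\tau'$ cut at depth $r$.
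\end{lemma}

\begin{proof}
It suffices to find, in every subsequence, a further subsequence on which the conclusion holds. As $\Gamma$ embeds in a screened graph, $\inj(T,\Gamma)=O(n)$ for each tree $T$. Taking $T$ to be a star shows that all moments of the degree distribution of $\Gamma$ are bounded. In any graph, the number of homomorphisms from a tree $T$ is at most $\sum_x\deg(x)^{e(T)}$ \cite{Sid}. Apply this to two copies of a rooted tree glued at their roots. We find that the number of embeddings of a given rooted tree at a uniform vertex of $\Gamma$ has a bounded second moment.

Consequently the balls of $\Gamma$ are tight, and rooted tree counts are uniformly integrable. By (S2) and Cauchy--Schwarz, only $o(n)$ vertices are within a given distance of a cycle of a given length. Along a subsequence, therefore, $\Gamma$ converges locally to a random rooted tree $\theta$, and
\[
\inj(T,\Gamma)/n\to a_T:=\alpha\,\bE\inj_\bullet(T,\theta).
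\]
Here $\inj_\bullet$ counts root-preserving embeddings, for any choice of root in $T$.

Condition on $\pi$, and explore $\G$ to a bounded depth from a uniform vertex. In the limit, each vertex has $\mathsf{Poisson}((1-\alpha)d)$ new unplanted neighbors. Each unplanted vertex also has $\mathsf{Poisson}(\alpha d)$ new planted neighbors. These are uniform among the unexplored vertices of $\Gamma$, so they bring independent copies of $\theta$. By tightness, collisions have probability $o(1)$, and explorations from two independent vertices are asymptotically independent. Both empirical laws thus converge in probability to the laws given by this branching description. If $\theta$ is a $\mathsf{Poisson}(\alpha d)$ Galton--Watson tree, these are the laws in the statement. It remains to identify $\theta$.

The degree moments of $\G$ are bounded in expectation, so its tree counts are also uniformly integrable. Splitting the embeddings according to the set $V$ of vertices sent to planted vertices, we obtain
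\[
\frac{\inj(T,\G)}n\to\sum_{V\subseteq V(T)}(1-\alpha)^{v(T)-|V|}\,d^{\,e(T)-e(T[V])}\prod_{T'}a_{T'}
\]
in probability, where $T'$ runs over the components of $T[V]$. Since (S1) holds with probability bounded away from zero, the right side equals $d^{e(T)}$. The term $V=V(T)$ is $a_T$, and all other terms involve smaller trees. These equations therefore have a unique solution, namely $a_T=\alpha^{v(T)}d^{e(T)}$. Hence $\bE\inj_\bullet(T,\theta)=(\alpha d)^{e(T)}$ for all rooted trees $T$.

Now let $T$ have depth at most $r$, with $i$ vertices at depth less than $r$. For a root-preserving embedding $\psi$ of $T$ in $\theta$, let $N(\psi)$ count the edges outside its image that meet the images of those $i$ vertices. Then $\bE\sum_\psi(N(\psi))_j=(\alpha d)^{e(T)}(i\alpha d)^j$ for all $j$. By the Bonferroni inequalities, the expected number of $\psi$ with $N(\psi)=0$ is $(\alpha d)^{e(T)}e^{-i\alpha d}$. This expectation is also the number of rooted automorphisms of $T$ times the probability that $\theta$, cut at depth $r$, is isomorphic to $T$. So these probabilities are those of the $\mathsf{Poisson}(\alpha d)$ tree.
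\end{proof}

\noindent\textbf{Parameters.} Fix $h$ and $P$ from Lemma~\ref{lem:color}, and write $\chi=\chi(P)$. Define
\[
\nu_{ij}=\frac{P_{ij}^2}{\chi Q_iQ'_j},\qquad\nu_i=\sum_j\nu_{ij},\qquad w_{ij}=\frac{\nu_{ij}}{\nu_iQ'_j},\qquad\Lambda=\max_{i,j}w_{ij}.
\]
Then $\nu$ is a probability distribution, $\sum_jQ'_jw_{ij}=1$, and $\Lambda\ge1$. The quantities
\[
K_0=\sum_i\nu_i\log\frac{\nu_i}{Q_i},\qquad K_1=\sum_{i,j}\nu_{ij}\log\frac{\nu_{ij}}{P_{ij}},\qquad K_2=\sum_{i,j}\nu_{ij}\log w_{ij}
\]
satisfy $K_0+K_2-2K_1=\log\chi$. Choose $\eta\in(0,1/4)$ with $\rho':=\alpha\chi e^{-15\eta}>\rho$. None of these constants depends on $d$. We next take $d\ge\Lambda$ large in terms of them, and finally let $n\to\infty$. Put
\begin{align*}
\ell&=\Bigl\lfloor\frac{\log n}{\log d+K_1-K_0-K_2+11\eta}\Bigr\rfloor,&\Theta&=nd^{-\ell}e^{(K_2-5\eta)\ell},\\
W_0&=(\alpha d\,e^{-K_0+2\eta})^\ell,&W_1&=(\alpha d\,e^{-K_1-2\eta})^\ell,\\
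m&=\lceil ne^{\eta\ell}/W_1\rceil,&J&=\lceil10\eta^{-1}\log d\rceil .
\end{align*}
The choice of $\ell$ gives
\begin{align}
\Theta W_1/W_0\ge e^{2\eta\ell}\qquad\text{and}\qquad ne^{\eta\ell}/W_1=O\Bigl(\bigl(e^{14\eta}/(\alpha\chi)\bigr)^{\ell}\Bigr).\label{eq:balance}
\end{align}
Thus $m\le\lceil(\rho')^{-\ell}\rceil$ for large $n$. The limit of $\ell/\log_dn$ tends to one as $d\to\infty$. So for large $d$ we have
\begin{align}
m\le\lceil\rho^{-\log_dn}\rceil,\qquad m/k\le n^{-0.99},\qquad(2d)^\ell\le n^{1.01},\qquad\tfrac12\log_dn\le\ell\le2\log_dn.\label{eq:sizes}
\end{align}

\noindent\textbf{The statistic.} Give $x\in[k]$ the color $c(x)=c(B_\Gamma(x,h))$, and give $a\in[n]$ the color $c'(a)=c'(B_\G(a,h))$. Balls that are not trees receive color $1$. Choose $M$ so that $\tau'$, cut at depth $2h+2$, has more than $M$ vertices with probability at most $1/d$. Call $a\in[n]$ \emph{regular} if $B_\G(a,2h+2)$ has at most $M$ vertices and $a$ has at most $(1+\eta)dQ'_j$ neighbors of each color $j$.

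Let $\Gamma_0$ be the subgraph of $\Gamma$ induced on the vertices that lie on no cycle of length at most $g$ and have at most $(1+\eta)\alpha dQ_i$ neighbors of each color $i$. Regular vertices and vertices of $\Gamma_0$ have degree at most $2d$.

For a subgraph $F\subseteq\Gamma_0$ with $\kappa(F)$ components, define
\[
Z(F)=\sum_\psi\prod_{x\in V(F)}w_{c(x),c'(\psi(x))},\qquad Y(F)=\frac{Z(F)}{(e^{3\eta}d)^{v(F)}(C_1q)^{\ex(F)}C_1^{2\kappa(F)}}.
\]
The sum is over embeddings $\psi$ of $F$ in $\G$ whose image consists of regular vertices, and $C_1=2(\Lambda/\eta)^{4dM}$.

Fix integers $\ell_{ij}$ with sum $\ell$ and $|\ell_{ij}-\ell\nu_{ij}|\le1$. A \emph{candidate} is a non-backtracking walk $(x_1,\dots,x_\ell)$ in $\Gamma_0$ in which exactly $\sum_j\ell_{ij}$ positions have color $i$, for each $i$. Let $\calW(X,X')$ be the set of candidates that start in $X$ and end in $X'$. It depends only on $\Gamma$. If it is nonempty and $|X|=|X'|=s$, put
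\begin{align}
\overline Y(X,X')=\frac1{|\calW(X,X')|^{Js}}\sum_{\gamma_1,\dots,\gamma_{Js}\in\calW(X,X')}Y(\gamma_1\cup\dots\cup\gamma_{Js}).\label{eq:score}
\end{align}
This completes the description of Algorithm~\ref{alg}. There are at most $2n^{2m}$ pairs $(X,X')$, and at most $(m(2d)^\ell)^{Jm}$ tuples for each. Each union has at most $m$ components, so $Z$ can be computed by examining at most $n^m(2d)^{Jm\ell}$ maps. By \eqref{eq:sizes}, the running time is $n^{O(Jm)}$, as required.

\vspace{0.2cm}
\noindent\textbf{Type I error.} The colors of $\G$ depend on the edges that an embedding uses. The next lemma controls this dependence.

\begin{lemma}\label{lem:null}
For every $F\subseteq\Gamma_0$ we have $\bE_{\calH_0}Y(F)\le1$.
\end{lemma}

\begin{proof}
Write $v=v(F)$ and $\kappa=\kappa(F)$. Choose a rooted spanning tree in each component. This forest omits $r=\ex(F)+\kappa$ edges. Given $\G$ and an embedding $\psi$ counted in $Z(F)$, let $\G'$ be obtained from $\G$ by deleting the images of the omitted edges. The pair $(\G',\psi)$ determines $\G$, and $\pr_{\calH_0}(\G)\le(2q)^r\,\pr_{\calH_0}(\G')$.

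Call a regular vertex of $\G$ \emph{exceptional} if it is within distance $h+1$ of an endpoint $z$ of a deleted edge. If $a$ is such a vertex, then $B_\G(z,h+1)\subseteq B_\G(a,2h+2)$ has at most $M$ vertices. Hence there are at most $2Mr$ exceptional vertices. Every other regular vertex has the same ball of radius $h+1$ in $\G'$, so it stays regular and keeps its color.

For adjacent vertices $a,b$ of $\G'$, define
\[
\omega_i(a,b)=\mathbf 1\{\deg a\le2d\}\cdot\bigl(\eta+w_{i,c'(b)}\mathbf 1\{a\text{ is regular}\}\bigr),
\]
with everything evaluated in $\G'$. For every $a$ and $i$,
\[
\sum_b\omega_i(a,b)\le2\eta d+(1+\eta)d\le e^{3\eta}d .
\]
Consider a forest edge from a parent $x$ to a child $y$. The factor of $y$ in $Z(F)$ is at most $\omega_{c(y)}(\psi(x),\psi(y))$ if neither image is exceptional. Otherwise it is at most $\Lambda/\eta$ times this quantity, and that case arises for at most $4dMr$ edges. The factor of each root is at most $\Lambda$. Summing over all homomorphisms of the forest into $\G'$, from the leaves up, gives
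\[
\bE_{\calH_0}Z(F)\le(2q)^r(\Lambda/\eta)^{4dMr}(\Lambda n)^\kappa(e^{3\eta}d)^{v-\kappa}\le(e^{3\eta}d)^v\,q^{r-\kappa}\,C_1^{r+\kappa}.
\]
The right side is the denominator of $Y(F)$.
\end{proof}

By Markov's inequality and a union bound over the pairs $(X,X')$, the Type~I error is at most $o(1)+\sum_{s\in\{1,m\}}n^{2s}n^{-3s}=o(1)$, uniformly in $\Gamma$.

\vspace{0.2cm}
\noindent\textbf{Type II error.} Suppose that the Type~II error is bounded away from zero along some sequence of structures. The test decides $\calH_0$ only on screened graphs, so Lemma~\ref{lem:local} applies. Hence the following holds w.h.p., with errors that are as small as we wish when $d$ is large:
\begin{quote}
$(\ast)$ The frequencies of $(c(x),c'(\pi(x)))$ over $x\in[k]$ are close to $P$. The frequencies of $c'(a)$ over $a\in[n]$ are close to $Q'$. The fraction of vertices $a$ for which $B_\G(a,2h+2)$ has more than $M$ vertices is close to zero.
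\end{quote}
We show that the test decides $\calH_1$ whenever $\G$ is screened and $(\ast)$ holds, which is a contradiction. From now on $\G$ and $\pi$ are fixed with these two properties.

Call a candidate \emph{true} if $\pi$ maps it to regular vertices and, for all $i,j$, exactly $\ell_{ij}$ of its positions $x$ have $(c(x),c'(\pi(x)))=(i,j)$.

\begin{lemma}\label{lem:walks}
There are at most $nW_0$ candidates, and at least $nW_1$ of them are true.
\end{lemma}

\begin{proof}
A color sequence $(i_1,\dots,i_\ell)$ is realized by at most $n\prod_{u\ge2}(1+\eta)\alpha dQ_{i_u}$ walks in $\Gamma_0$. Multiplying by the multinomial number of admissible sequences and applying Stirling's formula gives the first bound.

Apply \eqref{eq:disc} to the color class $j$ of $\G$ and the set of vertices with more than $(1+\eta)dQ'_j$ neighbors in it. By $(\ast)$, the latter set has $O(n/\sqrt d)$ elements, with a constant independent of $d$. The same argument applies to $\Gamma$, because it is an induced subgraph of $\G$. Let $V_{ij}$ consist of the vertices $x$ of $\Gamma_0$ with color pair $(i,j)$ and with $\pi(x)$ regular. Using also (S2) and $(\ast)$, we get $|V_{ij}|\ge(1-\eta/4)P_{ij}k$.

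Repeatedly delete from $\bigcup V_{ij}$ a vertex that has fewer than $(1-\eta)\alpha dP_{ij}+1$ remaining neighbors in some $V_{ij}$. Suppose that the number of deletions reaches $\lfloor\frac14\eta k\min P_{ij}\rfloor$, and stop there. Each class still has a remainder $V'_{ij}$ of size at least $(1-\eta/2)P_{ij}k$. Some pair $(i,j)$ caused the deletion of a set $X$ of $\Omega(n)$ vertices, and
\[
q|X||V'_{ij}|-e\bigl(\pi(X),\pi(V'_{ij})\bigr)\ge|X|\bigl(\eta\alpha dP_{ij}/2-2\bigr)=\Omega(dn),
\]
again with constants independent of $d$. This contradicts \eqref{eq:disc} for large $d$.

So the deletions end earlier. In what remains, every class has $\Omega(n)$ vertices, and a walk can always be continued into class $(i,j)$, without backtracking, in at least $(1-\eta)\alpha dP_{ij}$ ways. Summing over the sequences of color pairs with multiplicities $\ell_{ij}$ gives at least $n\ell^{-O(1)}((1-\eta)\alpha d\,e^{-K_1})^\ell\ge nW_1$ true candidates.
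\end{proof}

Call a tuple of candidates \emph{good} if each of them is true and contains an edge that lies on none of the earlier ones.

\begin{lemma}\label{lem:good}
Let $|X|=|X'|=s$, and let $F$ be the union of a good $t$-tuple from $\calW(X,X')$. Then $Y(F)\ge\Theta^tn^{-2s}$.
\end{lemma}

\begin{proof}
Start from the edgeless graph on $X\cup X'$ and add the walks in order. Each walk raises the excess by at least one. This is clear if it brings no new vertex. Otherwise, each new vertex is first reached by a new edge. After first reaching the last new vertex, the walk must continue, since it ends in $X'$. As it does not backtrack, it leaves by one more new edge. Discarding the unused vertices of $X\cup X'$ can only raise the excess. Thus $\ex(F)\ge t-2s$, and clearly $\kappa(F)\le s$.

The restriction of $\pi$ to $F$ is counted in $Z(F)$. The product of the weights over all $t\ell$ positions of the walks is at least $e^{(K_2-\eta)t\ell}$. Removing the repeated vertices gives $Z(F)\ge e^{(K_2-\eta)t\ell}\Lambda^{-(t\ell-v(F))}$. Since $\Lambda\le d$ and $C_1q<1$,
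\[
Y(F)\ge e^{(K_2-4\eta)t\ell}d^{-t\ell}(C_1q)^{-(t-2s)}C_1^{-2s}=\Bigl(\frac{e^{\eta\ell}}{C_1d}\,\Theta\Bigr)^tq^{2s}\ge\Theta^tn^{-2s}.\qedhere
\]
\end{proof}

The last lemma treats separately the two ways in which the walks of $\Gamma$ can behave: they either concentrate on a pair of endpoints or spread out.

\begin{lemma}\label{lem:seeds}
There are $s\in\{1,m\}$ and sets $X,X'$ of size $s$ such that $\calW(X,X')$ is nonempty and at least a fraction $(e^{-\eta\ell}W_1/W_0)^{Js}$ of the $Js$-tuples from it are good.
\end{lemma}

\begin{proof}
The girth of $\Gamma_0$ exceeds $g$. Hence two of its vertices are joined by at most one non-backtracking walk with at most $g/2$ edges, and such a walk is a shortest path.

Let $N_0(x,y)$ and $N_1(x,y)$ count the candidates and the true candidates from $x$ to $y$. Call $(x,y)$ \emph{rich} if $N_1(x,y)\ge1$ and $N_1(x,y)\ge N_0(x,y)W_1/(2W_0)$. By Lemma~\ref{lem:walks}, rich pairs carry at least $nW_1/2$ true candidates. Put $L=2(J\ell)^9$.

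\emph{Case 1: some rich pair has $N_1(x,y)\ge L$.} Take $X=\{x\}$ and $X'=\{y\}$. A candidate from $x$ to $y$ is determined by every $\lfloor g/2\rfloor$-th vertex on it, and by \eqref{eq:sizes} there are at most nine of these. So at most $(J\ell)^9\le N_1(x,y)/2$ such candidates lie in the union of any $J$ given walks. Draw $J$ candidates one after another. Whatever the earlier draws were, the next one is true and has a new edge with probability at least $W_1/(4W_0)$. This proves the lemma with $s=1$.

\emph{Case 2: there is no such pair.} Then there are at least $nW_1/(2L)$ rich pairs. Choose one true candidate for each, and call this family $\mathcal P$. Let $X,X'$ be independent uniform $m$-subsets of $[k]$, and put $p=m/k$. A given candidate lies in $\calW(X,X')$ with probability $p^2$. Call a member of $\mathcal P\cap\calW(X,X')$ \emph{private} if it has a vertex that lies on no other member.

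Fix $\gamma=(x_1,\dots,x_\ell)\in\mathcal P$, and put $r=\lfloor g/8\rfloor$. In $\Gamma_0$, the vertices $x_{r+1}$ and $x_{3r+1}$ are at distance $2r$ from each other and at distance at least $r$ from $x_1$. One of them, say $z$, is therefore at distance at least $r$ from both ends of $\gamma$. Growing walks outward from $z$ shows that at most $\ell(2d)^\ell$ candidates pass through $z$. At most $\ell(2d)^{\ell-r}$ of them start at $x_1$, because the last $r$ steps toward $x_1$ are forced. The same bound holds for those that end at $x_\ell$. No other member of $\mathcal P$ has both the same start and the same end as $\gamma$. So, given $\gamma\in\calW(X,X')$, the probability that $\gamma$ is not private is at most
\[
\ell(2d)^\ell\bigl(p^2+2p(2d)^{-r}\bigr)=o(1),
\]
by \eqref{eq:sizes} and the bound $(2d)^r\ge n^{0.05}$.

Let $N'$ be the number of private walks, and let $N=|\calW(X,X')|$. Then $\bE N'\ge p^2nW_1/(4L)$ and $\bE N\le p^2nW_0$. Hence some $X,X'$ satisfy
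\[
N'-\frac{W_1}{8LW_0}N\ge\frac{p^2nW_1}{8L}\ge\frac{me^{\eta\ell}}{8L}\ge2Jm,
\]
where the second inequality uses the definition of $m$. Every tuple of distinct private walks is good. The fraction of good $Jm$-tuples is therefore at least $(N'/2N)^{Jm}\ge(W_1/(16LW_0))^{Jm}$, and $16L\le e^{\eta\ell}$ for large $n$.
\end{proof}

For the sets of Lemma~\ref{lem:seeds}, Lemma~\ref{lem:good} together with \eqref{eq:balance} and \eqref{eq:sizes} gives
\[
\overline Y(X,X')\ge\bigl(e^{-\eta\ell}\Theta W_1/W_0\bigr)^{Js}n^{-2s}\ge e^{\eta\ell Js}n^{-2s}\ge n^{3s}.
\]
So the test decides $\calH_1$. This proves Theorem~\ref{thm:alg}.\qed

\subsection{Proof of Theorem~\ref{thm:low}}

\noindent\textbf{Fourier expansion.} For a pair $e$ of vertices of a graph $G$, put $\xi_e(G)=(\mathbf 1\{e\in G\}-q)/\sqrt{q(1-q)}$. The signed count of a graph $H$ in $\Gamma$ is
\[
S_H=\sum_\psi\prod_{e\in E(H)}\xi_{\psi(e)}(\Gamma),
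\]
summed over injections $\psi:V(H)\to[k]$. The products $\prod_{e\in E}\xi_e(\G)$, over sets $E$ of pairs, form an orthonormal basis under $\calH_0$. Under $\calH_1$ and given $\pi$, such a product has mean zero unless all vertices of $E$ are planted. Its mean is therefore $S_H/(n)_{v(H)}$, where $H$ is the graph formed by $E$. There are $(n)_{v(H)}/\aut(H)$ sets $E$ of this type, so
\begin{align}
\LD^2=\sum_{e(H)\le\D}\frac{S_H^2}{\aut(H)\,(n)_{v(H)}}.\label{eq:norm}
\end{align}
Here $H$ runs over unlabeled graphs with no isolated vertices and at most $k$ vertices, including the empty graph.

\vspace{0.2cm}
\noindent\textbf{Separating the dense part.} Write $R=R(\alpha)$, and put
\[
A_0=4e^4,\qquad A=12A_0^3/R^2,\qquad\lambda=\log n/\log(Ad),\qquad b=\lambda-1.
\]
Then $\lambda\to\infty$ and $\D\le\rho^{-\lambda}$. In each $H$ choose a subgraph $F=F(H)$, possibly empty, that minimizes $v(F)-b\ex(F)$. Minimality has two consequences. First, every component $F'$ of $F$ satisfies $v(F')\le b\ex(F')$, so it has positive excess. Second,
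\begin{align}
b\bigl(\ex(K)-\ex(F)\bigr)\le v(K)-v(F)\qquad\text{whenever }F\subseteq K\subseteq H.\label{eq:sparse}
\end{align}
Let $\mathcal E(F)$ be the set of graphs $H$ in \eqref{eq:norm} with $F(H)\cong F$, and let $\Sigma_F$ be their total contribution. For each such $H$ we fix an identification of $F(H)$ with $F$. Clearly $\LD\le\sum_F\Sigma_F^{1/2}$.

Fix $F$, and write $v=v(F)$. Splitting an injection into its restriction $\psi$ to $V(F)$ and the rest, we have
\[
S_H=\sum_\psi S_H^\psi\prod_{e\in E(F)}\xi_{\psi(e)},\qquad S_H^\psi=\sum_{\psi'\text{ extends }\psi}\ \prod_{e\in E(H)\setminus E(F)}\xi_{\psi'(e)}.
\]
Let $\Gamma\sim\calG(k,q)$. The variables $S_H^\psi$ do not involve the pairs $\psi(e)$ with $e\in E(F)$, so they are independent of the corresponding $\xi_{\psi(e)}$. Two terms of $S_H^\psi$ are orthogonal unless the two extensions differ by an automorphism of $H$. Hence $\bE(S_H^\psi)^2\le\aut(H)(k-v)_{v(H)-v}$. Also $\bE|\xi_e|\le2\sqrt q$ and $(k-v)_j/(n-v)_j\le\alpha^j$. Apply the triangle inequality in $\ell^2(\mathcal E(F))$ to the sum over $\psi$, and then Jensen's inequality. This gives
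\begin{align}
\bE\,\Sigma_F^{1/2}\le\frac{(k)_v(4q)^{e(F)/2}}{(n)_v^{1/2}}\Bigl(\sum_{H\in\mathcal E(F)}\alpha^{v(H)-v}\Bigr)^{1/2}\le\Bigl((4d)^v(4q)^{\ex(F)}\sum_{H\in\mathcal E(F)}\alpha^{v(H)-v}\Bigr)^{1/2}.\label{eq:first}
\end{align}

\noindent\textbf{Counting graphs.}

\begin{lemma}\label{lem:count}
Consider multigraphs, with loops allowed, that have $v$ labeled vertices, $s$ unlabeled vertices and $s+y$ edges. Suppose that each component without a labeled vertex has positive excess. Then $y\ge0$, and there are at most $A_0^{v+s+y}\,y!$ such multigraphs.
\end{lemma}

\begin{proof}
Let the components without labeled vertices have excesses $y_1,\dots,y_j\ge1$. Choose a spanning tree in each; it omits $y_i+1$ edges. In the remaining part, choose a spanning forest rooted at the labeled vertices. It omits $y_0\ge0$ edges, and $y=y_0+\dots+y_j$.

List all these trees as plane trees, beginning with the labeled roots in order. There are at most $4^{v+s}$ such lists, and at most $2^y$ sequences $(y_0,\dots,y_j)$. In a part with $N$ vertices, a multiset of $r$ omitted edges can be chosen in at most $(N+r)^{2r}/r!\le r!\,e^{2(N+r)}$ ways. Since $y_i+1\le2y_i$ and $(y_i+1)!\le2^{y_i}y_i!$ for $i\ge1$, the total is at most $4^{v+s}4^ye^{2(v+s+2y)}y!$.
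\end{proof}

Let $H\in\mathcal E(F)$. Repeatedly delete vertices outside $F$ of degree at most one, and call the result $K$. We recover $H$ by attaching a rooted tree at each vertex of $K$ and adding tree components. Give weight $\alpha$ to each vertex outside $F$. The trees at a vertex of $K$ outside $F$ have total weight $R$. The trees at a vertex of $F$ have total weight $R/\alpha\le1/\ot<3$. By \eqref{eq:otter}, the tree components also have total weight at most $R/\alpha$. Thus
\begin{align}
\sum_{H\in\mathcal E(F)}\alpha^{v(H)-v}\le3^{v+1}\sum_KR^{v(K)-v}.\label{eq:core}
\end{align}

Put $y=\ex(K)-\ex(F)\le\D$. Remove from $K$ the edges of $F$ and the cycle components disjoint from $F$, and suppress the vertices of degree two outside $F$. What is left is a multigraph as in Lemma~\ref{lem:count}, with labeled set $V(F)$. Its $s$ unlabeled vertices have degree at least three. Hence $s\le2y$, and it has at most $3y$ edges.

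Fix $z\in(R/\rho,1)$. By \eqref{eq:sparse}, $R^{v(K)-v}\le z^{v(K)-v}(R/z)^{by}$. Summing over the cycle components, the multigraph, and the number of vertices placed on each of its edges, we get
\begin{align*}
\sum_KR^{v(K)-v}\le\prod_{j\ge3}\frac1{1-z^j}\cdot A_0^v\sum_{y\ge0}(2y+1)\Bigl(\frac{A_0^3\,\D\,(R/z)^b}{(1-z)^3}\Bigr)^y=O(A_0^v),
\end{align*}
because $R/z<\rho$ implies $\D(R/z)^b\to0$. With \eqref{eq:first} and \eqref{eq:core}, this yields
\[
\bE\,\Sigma_F^{1/2}=O\bigl((12A_0d)^{v(F)/2}(4q)^{\ex(F)/2}\bigr),
\]
uniformly in $F$.

The empty graph $F$ contributes $O(1)$. A nonempty $F$ has excess $x$ with $1\le x\le\D$, and has $v\le bx$ vertices. By Lemma~\ref{lem:count}, there are at most $A_0^{v+x}\D^x$ such graphs for given $v$ and $x$. Their total contribution is at most a constant times
\[
\sum_{x\ge1}\sum_{v\le bx}(12A_0^3d)^{v/2}\Bigl(\frac{4A_0^2d\,\D^2}n\Bigr)^{x/2}\le2\sum_{x\ge1}\Bigl(\frac{(12A_0^3d)^\lambda\,\D^2}n\Bigr)^{x/2}\le2\sum_{x\ge1}(R/\rho)^{\lambda x}=o(1),
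\]
where we used $n=(Ad)^\lambda$. This proves Theorem~\ref{thm:low}.\qed

\subsection{Proof of Theorem~\ref{thm:design}}

Put $\widehat S_H=S_H/(\aut(H)(k)_{v(H)})^{1/2}$. For fixed $\D$, equation \eqref{eq:norm} becomes the finite sum
\begin{align}
\LD^2=(1+o(1))\sum_{e(H)\le\D}\alpha^{v(H)}\widehat S_H^2.\label{eq:fixed}
\end{align}

We first describe these variables for $\Gamma\sim\calG(k,q)$. Suppose that $H$ has a component $F$ of positive excess. The argument for \eqref{eq:first}, applied to $H$ alone, gives $\bE|\widehat S_H|\le(4d)^{v(F)/2}(4q)^{\ex(F)/2}$. This tends to zero, as $d=n^{o(1)}$.

For the other graphs we use a theorem of Janson \cite{Janson}; see also \cite[Section~6.4]{JLR}. It concerns any finite family of graphs $H$ without isolated vertices such that $kq^{e(H')/v(H')}\to\infty$ for all nonempty $H'\subseteq H$. It states that, jointly over the family,
\begin{align}
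\widehat S_H\to\prod_C\mathsf h_{j_C}(\zeta_C)\qquad\text{in distribution}.\label{eq:janson}
\end{align}
Here $j_C$ is the number of components of $H$ isomorphic to $C$, the $\zeta_C$ are independent standard Gaussians, and the $\mathsf h_j$ are the orthonormal Hermite polynomials. Since $kq\to\infty$, this covers every $H$ whose components lie in the class $\mathcal C$ of trees with at least one edge and connected unicyclic graphs.

\vspace{0.2cm}
\noindent\textbf{Part (a).} Fix $\D$ and $\epsilon>0$. With positive probability, the finitely many relevant $\zeta_C$ all lie in any prescribed neighborhood of zero. So for large $n$ there is a graph $\Gamma$ with the following two properties. If all components of $H$ lie in $\mathcal C$, then $\widehat S_H$ is within $\epsilon$ of $\prod_C\mathsf h_{j_C}(0)$. For every other $H$ in \eqref{eq:fixed}, $|\widehat S_H|\le\epsilon$.

Now $\mathsf h_j(0)=0$ for odd $j$, and $\mathsf h_{2j}(0)^2=\binom{2j}j4^{-j}$. Letting $\epsilon\to0$, we obtain
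\[
\limsup_n\min_\Gamma\LD^2\le\prod_{C\in\mathcal C}\sum_{j\ge0}\binom{2j}j\Bigl(\frac{\alpha^{2v(C)}}4\Bigr)^j=\prod_{C\in\mathcal C}\bigl(1-\alpha^{2v(C)}\bigr)^{-1/2}=:\Phi(\alpha).
\]
A connected unicyclic graph is a cycle of $j\ge3$ rooted trees. Hence $\sum_{C\in\mathcal C}\alpha^{2v(C)}\le\sum_{j\ge1}R(\alpha^2)^j$, which is finite when $\alpha^2<\ot$. So $\Phi(\alpha)<\infty$. A diagonal argument gives the sequence $\D\to\infty$.

\vspace{0.2cm}
\noindent\textbf{Part (b).} Suppose that $\LD=O(1)$ along a subsequence, for some structures. By \eqref{eq:norm}, $S_H=O(n^{v(H)/2})$ for every fixed $H$ without isolated vertices.

Fix a tree $T$ with $v\ge2$ vertices, and let $2T$ be the disjoint union of two copies of it. Expand $S_T^2$ as a sum over pairs of injections. The pairs with disjoint images contribute $S_{2T}$. Group the other pairs by their overlap pattern, and consider a pattern with $s\ge1$ shared vertices. On each doubled edge, substitute
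\[
\xi_e^2=1+\beta\xi_e,\qquad\beta=\frac{1-2q}{\sqrt{q(1-q)}}=O(\sqrt n).
\]
Each resulting term keeps some number $a$ of the doubled edges, drops the others, and leaves some number $i$ of shared vertices isolated. It equals $\beta^a(k-v(H))_iS_H$ for a graph $H$ with $2v-s-i$ vertices, none of them isolated. Its size is thus $O(n^{v+(a+i-s)/2})$.

The $a$ kept edges form a forest on $s-i$ vertices. If $i<s$, then $a\le s-i-1$, and the term is $o(n^v)$. If $i=s$, then every edge at a shared vertex is doubled and dropped. As $T$ is connected, the two copies then coincide. These terms contribute $\aut(T)(k)_v$ in total. Therefore
\[
S_T^2=S_{2T}+\aut(T)(k)_v+o(n^v),\qquad\text{that is,}\qquad\widehat S_{2T}=\frac{\widehat S_T^2-1}{\sqrt2}+o(1).
\]
Up to $o(1)$, the graphs $T$ and $2T$ together contribute to \eqref{eq:norm} at least
\[
\alpha^{2v}\Bigl(\widehat S_T^2+\tfrac12(\widehat S_T^2-1)^2\Bigr)\ge\tfrac12\alpha^{2v}.
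\]
An unrooted tree on $v$ vertices can be rooted in at most $v$ ways, so $\sum_T\alpha^{2v(T)}$ diverges when $\alpha^2>\ot$. Since $\D\to\infty$, this contradicts the boundedness of the norm.

\vspace{0.2cm}
\noindent\textbf{Part (c).} By \eqref{eq:janson}, the trees with at most $v$ vertices contribute to \eqref{eq:norm} an amount that converges in distribution to $\sum_{2\le v(T)\le v}\alpha^{v(T)}\zeta_T^2$. For $\alpha>\ot$, the mean of this sum tends to infinity with $v$, and its variance is at most twice its mean. The claim follows from Chebyshev's inequality.\qed

\section{Conclusion and Outlook}\label{sec:conc}

In a random graph of large constant average degree, some structures on any fraction $\alpha<\ot$ of the vertices escape polynomials of polynomial degree, and no structure on a fraction $\alpha>\ot$ escapes polynomial-time tests. Below the threshold, our bounds on degree and on running time have the same exponent to first order in $1/\log d$.

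Several questions remain. We do not know the exact threshold or exponent at a given small $d$. Theorem~\ref{thm:low} allows any $d=n^{o(1)}$, whereas our universal test needs $d$ to be constant, and it would be interesting to remove this restriction. The structures of Theorems~\ref{thm:low} and \ref{thm:design} come from the probabilistic method, and the proof of Theorem~\ref{thm:design} gives no rate for the growth of $\D$. Explicit constructions and quantitative bounds would both be welcome. Finally, we have treated only detection. It is natural to ask how much of the planted vertex set can be recovered efficiently for an arbitrary structure.

\end{document}
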